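# Optimal Kernel Margins on the Riemannian Manifold of SPD Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how well a positive definite kernel can separate two distant geodesic balls of $d\times d$ symmetric positive definite (SPD) matrices under the affine-invariant distance. The kernel need only satisfy $k(X,X)\le1$ and be chosen before the positions of the balls are known. For balls of radius $r$ with centers at least $\Delta$ apart, the best worst-case margin is $(2^{-1/2}+o(1))\exp(-(1+o(1))r^2/16)$ as $d\to\infty$, provided that $r=o(\sqrt d)$, $\Delta=o(d^{3/2})$ and $\Delta-r-r^2/4\to\infty$. The Bhattacharyya kernel attains this value. In Euclidean spaces and on Grassmann manifolds, by contrast, Gaussian kernels give a constant margin once $\Delta/r$ is large. For any fixed ratio $\Delta/r$, we also exhibit margins exponentially small in $d$ on matrices whose condition numbers are polynomial in $d$. We derive consequences for approximating the geodesic Gaussian, for support vector machines, for multiple kernel learning and for sketching.

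## 1 Introduction

Covariance descriptors and diffusion tensors are SPD matrices, and they are commonly compared with the affine-invariant geodesic distance. Kernel methods offer a way to apply linear algorithms to such data: the manifold is mapped once into a Hilbert space, and learning takes place there.

Jayasumana et al. [1] showed that the Gaussian of a distance is positive definite at all bandwidths exactly when the distance is Hilbertian. The affine-invariant distance is not, and they used the log-Euclidean distance instead. Their work leaves a basic question open. If one may use *any* positive definite kernel, how much of the affine-invariant geometry can be retained, and which kernel retains the most?

We study this question through the simplest classification task that the geometry defines. Each of two classes occupies a geodesic ball of radius $r$, and the centers are at least $\Delta$ apart. If $\Delta>4r$, the nearest neighbor rule solves the task from one example per class. A kernel is judged by the margin that it guarantees, wherever the balls lie.

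In this paper, we show that the best such margin, among kernels with $k(X,X)\le 1$, is

$$\frac{1+o(1)}{\sqrt2}\,\exp\Big(-(1+o(1))\frac{r^2}{16}\Big)$$

as $d\to\infty$, when $r=o(\sqrt d)$, $\Delta=o(d^{3/2})$ and $\Delta-r-r^2/4\to\infty$. It is attained by the Bhattacharyya kernel

$$k_B(X,Y)=\frac{\det(X)^{1/4}\det(Y)^{1/4}}{\det\big(\tfrac12(X+Y)\big)^{1/2}},$$

which has no parameter to tune. The competing kernels may depend on $d$, $r$ and $\Delta$, and need not be invariant, radial or continuous.

The upper bound comes from averaging the feature map over a long chain of small random shears. Each link of the chain satisfies an uncertainty inequality, and these inequalities telescope. The constant $1/16$ arises from the sharp constant in Hardy's inequality. The balls produced by this argument can be very ill-conditioned, so we also give a second construction with polynomially bounded condition numbers.

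## 2 Related Work

The obstruction to geodesic Gaussian kernels at all bandwidths was found in [1] and [2]. Da Costa et al. [3] proved that no single bandwidth works on real SPD matrices of size at least four. Li [4] showed that a geodesic Matérn kernel with fixed parameters is indefinite in all large dimensions. Sra [5] determined the admissible bandwidths for the Gaussian of the root Stein divergence. For $d\ge2$, the widest admissible member of that family is $k_B$, which also appears in [6]. Each of these results tests a particular formula, whereas ours bound all kernels at once.

For fixed $d$, the manifold embeds coarsely in Hilbert space, with nearly linear compression [7]. It follows that, for fixed $d$ and $r$, the best margin tends to $1/\sqrt2$ as $\Delta\to\infty$. Some upper limit on $\Delta$ is therefore necessary in our theorems. Likewise, the log-Euclidean and affine-invariant distances are comparable when condition numbers are bounded [8], so hard instances with large $\Delta/r$ need large condition numbers.

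Concept classes that no kernel realizes with a large margin were studied in [9], and the link between factorization norms and communication is developed in [10]. Our second construction compares matrices of low and high rank. A related problem over finite fields is known to require much communication [11].

Averaging a Hilbert space embedding over an amenable group goes back to [12]. Decay estimates for *invariant* kernels and multipliers are well established [13], [14], and our treatment of a single link is close in spirit to the Heisenberg group estimates of [15]. The analytic ingredient is a matrix version of the fractional Hardy, or Pitt, inequality [16]. To our knowledge, chaining such inequalities to obtain a sharp bound without invariance is new.

## 3 The Manifold of SPD Matrices

Let $\operatorname{Sym}^+_d$ be the set of $d\times d$ SPD matrices. We write $|\cdot|$ for the Frobenius norm. If $e^{\lambda_1},\dots,e^{\lambda_d}$ are the eigenvalues of $X^{-1}Y$, the affine-invariant distance is

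$$d_{AI}(X,Y)=\Big(\sum_i\lambda_i^2\Big)^{1/2}.$$

It is preserved by $X\mapsto gXg^T$ for every invertible $g$. We denote the closed ball of radius $r$ about $C$ by $\mathcal B(C,r)$.

Define the length of an invertible matrix by $\ell(g)=d_{AI}(I,gg^T)$. Then

$$\ell(gh)\le\ell(g)+\ell(h),\qquad \ell(g)\le|g-g^{-T}|. \tag{1}$$

The first inequality follows from invariance and the triangle inequality. The second follows by applying $2|\log t|\le|t-1/t|$ to the singular values of $g$.

A *shear* is a block matrix $S(w)=\begin{pmatrix}I&w\\0&I\end{pmatrix}$. Each singular value $s_i$ of $w$ contributes two singular values $t_i^{\pm1}$ to $S(w)$, where $t_i\ge1$ and $t_i-1/t_i=s_i$. The remaining singular values equal $1$. Hence

$$\ell(S(w))^2=8\sum_i\log^2t_i,\qquad s_i\le t_i\le1+s_i. \tag{2}$$

## 4 Margins of Hilbert Space Embeddings

A positive definite kernel has the form $k(X,Y)=\langle\phi(X),\phi(Y)\rangle$ for a map $\phi$ into a real Hilbert space. We call it *normalized* if $k(X,X)\le1$ for all $X$.

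**Definition 4.1.** The *margin* of $k$ between sets $A_+$ and $A_-$ is

$$\operatorname{mar}_k(A_+,A_-)=\tfrac12\operatorname{dist}\big(\operatorname{conv}\phi(A_+),\operatorname{conv}\phi(A_-)\big).$$

For $r,\Delta>0$, set

$$m(k;r,\Delta)=\inf_{d_{AI}(C_+,C_-)\ge\Delta}\operatorname{mar}_k\big(\mathcal B(C_+,r),\mathcal B(C_-,r)\big).$$

The *optimal margin* $m_d(r,\Delta)$ is the supremum of $m(k;r,\Delta)$ over all normalized kernels on $\operatorname{Sym}^+_d$.

By the separation theorem, $\operatorname{mar}_k$ is the usual hard margin of a support vector machine (SVM) with a bias term. Clearly $m_d$ is nonincreasing in $r$. Moreover, $m_d\le1/\sqrt2$. Indeed, for every $Q$ there are $Q$ points at mutual distance at least $\Delta$, and two of their feature vectors have squared distance at most $2Q/(Q-1)$.

The first lemma will supply our lower bounds.

**Lemma 4.2.** *Let $\Delta>r$ and $\varepsilon\ge0$. Let $k$ be normalized, with $k\ge-\varepsilon$ everywhere. Suppose that $k\ge a$ on pairs at distance at most $r$, and $k\le b$ on pairs at distance at least $\Delta-r$. Then $m(k;r,\Delta)\ge(a-b)/\sqrt{2+2\varepsilon}$.*

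*Proof.* The vector $\phi(C_+)-\phi(C_-)$ has norm at most $\sqrt{2+2\varepsilon}$. Its inner product with $\phi(X)$ is at least $a-b$ on the first ball and at most $b-a$ on the second. ∎

For upper bounds, fix a partition of the coordinates into consecutive blocks. Let $U$ be the group of block upper triangular matrices with identity diagonal blocks, equipped with Lebesgue measure on the free entries. For a probability measure $\nu$ on $U$, define

$$T_\nu f(u)=\int f(uh)\,d\nu(h).$$

**Lemma 4.3.** *Let $r>r'>0$ and $Q\ge2$. For $a=1,\dots,Q$, let $c_a\in U$, and let $\nu_a$ be a probability measure supported in $\{c_ag:g\in U,\ \ell(g)\le r'\}$. Suppose that*

$$\frac1{Q(Q-1)}\sum_{a\ne b}\|T_{\nu_a}f-T_{\nu_b}f\|_2^2\le\theta^2\|f\|_2^2\qquad\text{for all }f\in L^2(U).$$

*Let $F,F'\subset U$ be compact sets of positive volume with $F\operatorname{supp}\nu_a\subset F'$ for all $a$. Then, for every normalized kernel $k$, there are $u\in F$ and $a\ne b$ with the following property. The balls of radius $r$ about $uc_a(uc_a)^T$ and $uc_b(uc_b)^T$ contain finite sets $A_a$ and $A_b$ such that*

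$$\operatorname{mar}_k(A_a,A_b)\le\frac\theta2\Big(\frac{\operatorname{vol}F'}{\operatorname{vol}F}\Big)^{1/2}.$$

*Both sets lie within distance $1$ of $\{hh^T:h\in F'\}$. Furthermore, $F$ and $F'$ can be chosen with volume ratio arbitrarily close to $1$.*

*Proof.* Choose a Borel map $\pi$ from $\operatorname{Sym}^+_d$ to a locally finite net that moves each point by at most $\min(1,r-r')$. The function

$$f(u)=\mathbf 1_{F'}(u)\,\phi(\pi(uu^T))$$

is measurable, takes finitely many values, and satisfies $\|f\|_2^2\le\operatorname{vol}F'$.

Apply the hypothesis to each coordinate of $f$, sum, and restrict the integrals on the left to $F$. This gives $u\in F$ and $a\ne b$ with

$$\|T_{\nu_a}f(u)-T_{\nu_b}f(u)\|^2\le\theta^2\operatorname{vol}F'/\operatorname{vol}F.$$

The vector $T_{\nu_a}f(u)$ is a convex combination of feature vectors of the finite set $A_a=\{\pi(uh(uh)^T):h\in\operatorname{supp}\nu_a\}$. This set lies in the required ball, and the same holds for $b$.

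For the last assertion, let $F$ be the box in which the entries of block $(i,j)$ are bounded by $\Lambda^{j-i}$. Right multiplication by an element of a fixed compact set changes these entries by $O(\Lambda^{j-i-1})$. Thus $F'$ can be a box whose sides are longer by a factor $1+O(1/\Lambda)$. Let $\Lambda\to\infty$. ∎

## 5 Theory of Averaging over Random Shears

In this section, we construct the measures to which Lemma 4.3 will be applied. Fix an integer $N\ge3$ and an exponent $0<\alpha\le1$, and put

$$q(\sigma)=\Big(\frac{4\alpha}{e(N-2)^2\sigma^2}\Big)^{\alpha/2}.$$

### 5.1 An Uncertainty Inequality

**Lemma 5.1.** *Let $x\in\mathbb R^{p\times N'}$ be nonzero and let $y\in\mathbb R^{p\times N}$. On $\mathbb R^{N\times N'}$, define $\rho(w)=|x|/|y-xw^T|$. Let $G_\sigma$ be convolution with the centered Gaussian law of covariance $\sigma^2I$. Then*

$$\|\rho^\alpha G_\sigma f\|_2\le q(\sigma)\|f\|_2\qquad\text{for all }f\in L^2(\mathbb R^{N\times N'}).$$

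*Proof.* For $\varepsilon>0$, let $H(w)=|y-xw^T|^2+\varepsilon$ and $\rho_\varepsilon=|x|/\sqrt H$. Differentiation gives

$$\nabla H=-2(y-xw^T)^Tx,\qquad \operatorname{div}\nabla H=2N|x|^2.$$

Therefore $|\nabla\log H|\le2\rho_\varepsilon$ and $\operatorname{div}\nabla\log H\ge(2N-4)\rho_\varepsilon^2$. For smooth compactly supported $f$, integration by parts yields

$$(2N-4)\|\rho_\varepsilon f\|_2^2\le\int|f|^2\operatorname{div}\nabla\log H\le4\|\rho_\varepsilon f\|_2\|\nabla f\|_2.$$

Let $D$ be the Fourier multiplier with symbol $|\xi|$. Since $\rho_\varepsilon$ is bounded, we obtain $\|\rho_\varepsilon f\|_2\le\frac2{N-2}\|Df\|_2$ on the whole domain of $D$.

We now use the Heinz inequality [17]. If $S,T$ are nonnegative self-adjoint operators with $\operatorname{dom}T\subset\operatorname{dom}S$ and $\|Sf\|\le\|Tf\|$, then $\|S^\alpha f\|\le\|T^\alpha f\|$ on $\operatorname{dom}T^\alpha$ for $0\le\alpha\le1$. It gives

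$$\|\rho_\varepsilon^\alpha G_\sigma f\|_2\le\Big(\frac2{N-2}\Big)^\alpha\sup_{t\ge0}\big(t^\alpha e^{-\sigma^2t^2/2}\big)\|f\|_2=q(\sigma)\|f\|_2.$$

Let $\varepsilon\to0$ and apply monotone convergence. ∎

### 5.2 A Chain of Shears

Suppose that $d\ge6N$, and set

$$p=\lfloor d/3\rfloor,\qquad L=\lfloor d/(3N)\rfloor-1.$$

Divide the coordinates into blocks numbered $0,\dots,L+2$. Block $0$ has size $p$, blocks $1,\dots,L+1$ have size $N$, and the last block has the remaining size $p'\ge p$. For $1\le j\le L+2$, let $S_j(w)\in U$ be the identity with $w$ inserted in block $(j-1,j)$.

Given $\sigma>0$, take independent random matrices $W_j$ with independent entries distributed as follows:

- The entries of $W_1$ are uniform on $[-d^{-2},d^{-2}]$.
- The entries of $W_2,\dots,W_{L+1}$ are centered Gaussians with standard deviation $\sigma$.
- The entries of $W_{L+2}$ are centered Gaussians with standard deviation $d^{-2}$.

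Shears whose indices have the same parity commute. Define

$$g=\prod_{j\text{ even}}S_j(W_j)\ \prod_{j\text{ odd}}S_j(W_j).$$

**Lemma 5.2.** *For all values of the $W_j$,*

$$\ell(g)^2\le\sum_j\big(2|W_j|^2+|W_j|^4\big)\qquad\text{and}\qquad\ell(g)^2\le16N\sum_j\log^2(1+|W_j|).$$

*Proof.* Write the two products as $I+E$ and $I+O$, so that $E^2=O^2=0$. Then

$$g-g^{-T}=(E+O+EO)+(E+O-OE)^T.$$

The squared norm of this matrix is $2\sum|W_j|^2+\sum|W_jW_{j+1}|^2$. The first bound follows from (1) and $2|W_jW_{j+1}|^2\le|W_j|^4+|W_{j+1}|^4$.

For the second bound, (1) gives $\ell(g)^2\le2\ell(I+E)^2+2\ell(I+O)^2$. Each of the two factors is a direct sum of shears and identity blocks, and each $W_j$ has rank at most $N$. Now apply (2). ∎

### 5.3 The Margin Estimate

For $r'>0$, let $\mathcal E$ be the event that $\ell(g)\le r'$ for every possible value of $W_1$. This event depends only on $W_2,\dots,W_{L+2}$.

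**Theorem 5.3.** *If $P=\Pr(\mathcal E)>0$, then for all $r>r'$ and $\Delta>0$,*

$$m_d(r,\Delta)\le\frac{\big(2d^7e^{\Delta/\sqrt d}\big)^\alpha\,q(\sigma)^L}{P\sqrt{2(1-1/d)}}. \tag{3}$$

*Proof.* Let $\nu$ be the law of $g$ conditioned on $\mathcal E$.

*Step 1: Fourier transform in the first block row.* Write $u=\begin{pmatrix}I_p&z\\0&h\end{pmatrix}$, and let $\hat f(x,h)$ be the unitary Fourier transform of $f(u)$ in $z$. Split the frequency into block columns, $x=(x_1,\dots,x_{L+2})$.

Right translation by $S_1(w)$ adds $w$ to the first block of $z$, so it multiplies $\hat f$ by $e^{i\langle x_1,w\rangle}$.

For $j\ge2$, right translation by $S_j(w)$ sends $(z,h)$ to $(zs,hs)$, where $s$ is the lower right part of $S_j(w)$. It therefore replaces $\hat f(x,h)$ by $\hat f(xs^{-T},hs)$. This substitution preserves measure, and its only effect on the frequency is

$$x_{j-1}\longmapsto x_{j-1}-x_jw^T. \tag{4}$$

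For $j\ge2$, let $M_j$ be the average of this substitution over $w=W_j$. Let $M_1$ be multiplication by $|\mathbb E\,e^{i\langle x_1,W_1\rangle}|$. All these operators preserve nonnegativity. They are symmetric, because $W_j$ and $-W_j$ have the same law.

Average first over $W_1$, then take absolute values, and finally discard the indicator of $\mathcal E$. This gives the pointwise bound

$$|\widehat{T_\nu f}|\le P^{-1}\prod_{j\text{ even}}M_j\prod_{j\text{ odd}}M_j\,|\hat f|. \tag{5}$$

*Step 2: One link.* Define multiplication operators

$$R_1=|x_1|^\alpha,\qquad R_j=\big(|x_j|/|x_{j-1}|\big)^\alpha\quad(j\ge2).$$

Fix $j\ge2$. The substitution adds $w$ to block $(j-1,j)$ of $h$. Hence every point $(x,h)$ is obtained, for a unique $w$, from a unique point at which this block vanishes. This change of variables has Jacobian $1$.

In the variable $w$, the operator $M_j$ is Gaussian convolution. By (4), $R_j$ is the weight $\rho^\alpha$ of Lemma 5.1. Integrating that lemma over the remaining variables gives

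$$\|R_jM_j\|\le q(\sigma)\quad(2\le j\le L+1),\qquad\|R_{L+2}M_{L+2}\|\le q(d^{-2})\le(2d^2)^\alpha.$$

By symmetry and duality, the same bounds hold for $M_jR_j$.

Some entry of $x_1$ has modulus at least $|x_1|/d$. The multiplier $M_1$ is a product of factors $|\sin t/t|$, so it is at most $\min(1,d^3/|x_1|)$. Thus $\|R_1M_1\|\le d^{3\alpha}$.

*Step 3: Telescoping.* The product of all the $R_j$ is $R=|x_{L+2}|^\alpha$. By (4), $R$ commutes with every $M_j$. Also, $R_j$ commutes with $M_l$ whenever $l\ne j$ has the same parity as $j$. On nonnegative functions, we therefore have

$$R\prod_{j\text{ even}}M_j\prod_{j\text{ odd}}M_j=\prod_{j\text{ even}}(M_jR_j)\prod_{j\text{ odd}}(R_jM_j).$$

Together with (5) and Step 2, this proves

$$\|R\,\widehat{T_\nu f}\|_2\le P^{-1}(2d^5)^\alpha q(\sigma)^L\|f\|_2. \tag{6}$$

*Step 4: Distant centers.* Let $\tau=e^{\Delta/\sqrt d}$ and $J=(I_p\ \ 0)\in\mathbb R^{p\times p'}$. For $a=1,\dots,d$, let $c_a$ be the identity with $a\tau J$ inserted in block $(0,L+2)$. By (2), for $a\ne b$ and every $u\in U$,

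$$d_{AI}\big(uc_a(uc_a)^T,uc_b(uc_b)^T\big)=\ell(c_a^{-1}c_b)\ge\sqrt{8p}\,\log\tau\ge\Delta.$$

Let $\nu_a$ be the image of $\nu$ under $g\mapsto c_ag$, and put $t=\tau\langle J,x_{L+2}\rangle$. Then $\widehat{T_{\nu_a}f}=e^{iat}\,\widehat{T_\nu f}$. Furthermore,

$$\frac1{d^2}\sum_{a,b}|e^{iat}-e^{ibt}|^2=2-2\Big|\frac1d\sum_ae^{iat}\Big|^2\le2\min(1,d^2t^2)\le2(d^2\tau)^{2\alpha}R^2.$$

By Plancherel's theorem and (6), the hypothesis of Lemma 4.3 holds with $Q=d$ and

$$\theta=\Big(\frac2{1-1/d}\Big)^{1/2}P^{-1}(2d^7\tau)^\alpha q(\sigma)^L.$$

Letting the volume ratio in that lemma tend to $1$ gives (3). ∎

## 6 Optimal Kernels on $\operatorname{Sym}^+_d$

### 6.1 The Bhattacharyya Kernel Is Optimal

Let $p_X$ be the centered Gaussian density with covariance $X$. Then $k_B(X,Y)=\int\sqrt{p_Xp_Y}$, so $k_B$ is positive definite and normalized. In the notation of Section 3,

$$k_B(X,Y)=\prod_i\cosh(\lambda_i/2)^{-1/2}.$$

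We have $\log\cosh t\le\min(t^2/2,|t|)$. Also, $t\mapsto\log\cosh\sqrt t$ is concave and vanishes at $0$, so it is subadditive. Writing $s=d_{AI}(X,Y)$, we obtain

$$\exp\big(-\min(s^2/16,\ s\sqrt d/4)\big)\le k_B(X,Y)\le\cosh(s/2)^{-1/2}\le\sqrt2\,e^{-s/4}. \tag{7}$$

For $\Delta>r$, Lemma 4.2 then gives

$$m(k_B;r,\Delta)\ge\frac1{\sqrt2}\exp\big(-\min(r^2/16,\ r\sqrt d/4)\big)-e^{-(\Delta-r)/4}. \tag{8}$$

Our main theorem is the matching bound for all kernels.

**Theorem 6.1.** *For every $\delta\in(0,1)$ there is $c>0$ such that, whenever $1+r^2\le cd$ and $\Delta\le cd^{3/2}$,*

$$m_d(r,\Delta)\le\frac{1+\delta}{\sqrt2}\exp\Big(-(1-\delta)\frac{r^2}{16}\Big).$$

*Consequently, if $d\to\infty$ with $r=o(\sqrt d)$, $\Delta=o(d^{3/2})$ and $\Delta-r-r^2/4\to\infty$, then both $m_d(r,\Delta)$ and $m(k_B;r,\Delta)$ equal*

$$\frac{1+o(1)}{\sqrt2}\exp\Big(-(1+o(1))\frac{r^2}{16}\Big).$$

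*For fixed $r$, both converge to $e^{-r^2/16}/\sqrt2$.*

*Proof.* If $r^2\le\delta$, the inequality follows from $m_d\le1/\sqrt2$. Assume that $r^2>\delta$. Put $\beta=\delta/4$, and fix $N\ge3$ with $(1-2/N)^2\ge1-\beta$.

Below, $o(1)$ refers to $c\to0$ with $\delta$ fixed, uniformly in the admissible $d$, $r$ and $\Delta$. The hypotheses give

$$d\to\infty,\qquad r^2=o(L),\qquad\log(2d^7)+\Delta/\sqrt d=o(L).$$

In Theorem 5.3, choose

$$\sigma^2=\frac{(1-\beta)r^2}{2LN^2},\qquad\alpha=\frac{(N-2)^2\sigma^2}4,\qquad r'=\sqrt{1-\beta/2}\;r.$$

Then $\alpha\le r^2/(8L)\le1$ for small $c$, and

$$q(\sigma)^L=e^{-\alpha L/2},\qquad\frac{\alpha L}2\ge(1-\beta)^2\frac{r^2}{16}.$$

We estimate $P$ with the first bound of Lemma 5.2. The sum $2\sum_{j=2}^{L+1}|W_j|^2$ is a scaled chi-square variable with $LN^2$ degrees of freedom. Its mean is $(1-\beta)r^2$ and its variance is $o(r^4)$.

The corresponding fourth powers have total expectation at most $3L(N^2\sigma^2)^2\le r^4/L=o(r^2)$. The terms with $j=L+2$ have expectation $O(d^{-2})$, and those with $j=1$ are always $O(d^{-2})$. The inequalities of Chebyshev and Markov give $P=1-o(1)$.

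Thus (3) becomes

$$m_d(r,\Delta)\le\frac{1+o(1)}{\sqrt2}\exp\Big(-(1-o(1))\frac{\alpha L}2\Big).$$

Since $(1-\beta)^2>1-\delta$, this proves the inequality for small enough $c$. The remaining statements follow from (8). ∎

### 6.2 Balls of Arbitrary Radius

For larger radii, we obtain the exponent up to a constant factor.

**Theorem 6.2.** *There are absolute constants $c>0$ and $d_0$ such that, for $d\ge d_0$, $r>0$ and $\Delta\le cd\max(r,\sqrt d)$,*

$$m_d(r,\Delta)\le\exp\big(-c\min(r^2,r\sqrt d)\big).$$

*Conversely, if $\Delta\ge r+\min(r^2/4,r\sqrt d)+8$, then*

$$m(k_B;r,\Delta)\ge\tfrac12\exp\big(-\min(r^2/16,r\sqrt d/4)\big).$$

*Proof.* The converse follows from (8).

Suppose first that $r<60\sqrt d$. Let $c_1$ be the constant of Theorem 6.1 for $\delta=1/4$, and let $r_1=\min(r,\sqrt{c_1d/2})$. If $d\ge2/c_1$ and $c\le c_1/60$, then

$$m_d(r,\Delta)\le m_d(r_1,\Delta)\le e^{-3r_1^2/64}.$$

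This suffices, because $r_1/r$ is bounded below by an absolute constant.

Suppose now that $r\ge60\sqrt d$. Take $N=3$, $\alpha=1$, $r'=r/2$ and $\log\sigma=r/(20\sqrt d)\ge3$. For large $d$, we have $L\ge d/10$ and $L+2\le d/4$.

Observe that $\log(1+t)\le\log\sigma+t/\sigma$, that $\mathbb E|W_j|^2\le9\sigma^2$, and that $|W_1|\le1$. The second bound of Lemma 5.2 therefore gives

$$\mathbb E\sup_{W_1}\ell(g)^2\le48(L+2)(2\log^2\sigma+18)\le48d\log^2\sigma=0.12\,r^2.$$

By Markov's inequality, $P\ge1/2$. Since $q(\sigma)\le\sigma^{-1/2}$, inequality (3) gives

$$m_d(r,\Delta)\le4d^7\exp\big(\Delta/\sqrt d-r\sqrt d/400\big).$$

Here $\Delta/\sqrt d\le cr\sqrt d$ and $r\sqrt d\ge60d$. The claim follows for small $c$ and large $d_0$. ∎

### 6.3 Polynomially Conditioned Matrices

Exponentially small margins do not require exponentially large condition numbers.

**Theorem 6.3.** *There is an absolute constant $d_0$ with the following property. Let $d\ge d_0$, let $1\le n\le d$ be an integer, and let $k$ be a normalized kernel. Then there are finite sets $A_\pm\subset\operatorname{Sym}^+_d$ such that:*

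1. *every matrix in $A_+\cup A_-$ has condition number at most $d^{50}$;*
2. *the sets lie in two balls of radius $30\sqrt n\log d$ whose centers are at least $\sqrt d\log d$ apart;*
3. $\operatorname{mar}_k(A_+,A_-)\le4/n!$.

For fixed $K\ge1$, the choice $n=\lfloor d/(30K)^2\rfloor$ places the centers at least $K$ radii apart and gives margin $\exp(-\Omega(d\log d))$.

*Proof.* Use two blocks, of sizes $p=\lfloor d/2\rfloor$ and $d-p$. Then $z\mapsto S(z)$ identifies the additive group $\mathbb R^{p\times(d-p)}$ with $U$. The operator $T_\nu$ is the Fourier multiplier $\hat\nu(x)=\int e^{i\langle x,z\rangle}d\nu(z)$.

Let $v=d\,(I_p\ \ 0)$. By (2), $\ell(S(v))\ge\sqrt d\log d$. We shall imitate translation by $v$ using matrices of low rank.

The Taylor coefficients of $\arcsin$ are nonnegative, vanish in even degrees, and sum to $\pi/2$. Let $\Theta(t)$ be its Taylor polynomial of order $n$, evaluated at $\sin t$. Then

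$$|\Theta(t)-t|\le\tfrac\pi2|t|^n\qquad(|t|\le1).$$

Moreover, $i\Theta$ is the Fourier transform of a real signed measure on $\{-n,\dots,n\}$ with total mass $0$ and total variation at most $\pi/2$.

Define a real signed measure $\kappa$ on $U$ by

$$\hat\kappa(x)=\frac id\sum_{j=1}^p\Theta(d^2x_{jj}).$$

It is supported on matrices of rank at most one and norm at most $nd^2$. Its positive and negative parts $\kappa_\pm$ have the same mass $a\le1/2$.

Let $\mu_\pm=e^{-a}\sum_{l\ge0}\kappa_\pm^{*l}/l!$ be the corresponding compound Poisson laws. Then $\hat\mu_+=e^{\hat\kappa}\hat\mu_-$, and $\hat\kappa$ is purely imaginary. Consequently,

$$|\hat\mu_+(x)-e^{i\langle x,v\rangle}\hat\mu_-(x)|\le\min\big(2,\ |\hat\kappa(x)-i\langle x,v\rangle|\big)\le2(d^2|x|)^n.$$

Let $\lambda$ be the law of $d^3\xi\zeta^T$, where $\xi$ and $\zeta$ are independent standard Gaussian vectors. Then

$$\hat\lambda(x)=\det(I+d^6xx^T)^{-1/2}\le(d^3|x|)^{-1}.$$

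The probability measures $\nu_\pm=\mu_\pm*\lambda^{*n}$ therefore satisfy

$$|\hat\nu_+(x)-e^{i\langle x,v\rangle}\hat\nu_-(x)|\le2d^{-n}\le2/n!.$$

The probability of more than $n$ Poisson jumps is at most $a^{n+1}/(n+1)!\le1/(2\,n!)$. By Chernoff's bound, the probability that one of the $2n$ Gaussian vectors has norm above $d$ is at most $2d\,2^{d/2}e^{-d^2/4}$. For large $d$, this is below $1/(2\,d!)$.

Thus each of $\nu_\pm$ gives mass at least $1-1/n!$ to the set

$$Z=\{z:\operatorname{rank}z\le2n,\ |z|\le2d^6\}.$$

By (2), $\ell(S(z))\le28\sqrt n\log d$ on $Z$. Conditioning on $Z$ changes each Fourier transform by at most $2/n!$.

Apply Lemma 4.3 to the conditioned $\nu_+$ and to the translate by $v$ of the conditioned $\nu_-$, with $Q=2$ and $\theta=6/n!$. Take $F$ and $F'$ to be the cubes of half-side $d^{10}$ and $d^{10}+d^7$. Their volume ratio is at most $e^{1/d}$, so the margin is at most $4/n!$.

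Finally, $|z|\le d^{11}$ on $F'$, so $S(z)S(z)^T$ has condition number at most $(1+d^{11})^4$. Moving a distance of at most $1$ multiplies this by at most $e^2$. ∎

### 6.4 The Geodesic Gaussian

Theorem 6.1 also shows that wide geodesic Gaussians cannot be repaired by passing to a nearby positive definite kernel.

**Corollary 6.4 (Theorem 6.1).** *Let $\gamma>0$.*

*(a) The following is possible if and only if $\gamma\ge1/16$: there are normalized kernels $k_d$ on $\operatorname{Sym}^+_d$ for all $d$, and a single function $\omega$ tending to $0$ at infinity, such that $e^{-\gamma d_{AI}^2}\le k_d\le\omega(d_{AI})$.*

*(b) Let $\eta_d(\gamma)$ be the infimum of $\sup|k-e^{-\gamma d_{AI}^2}|$ over all positive definite kernels $k$ on $\operatorname{Sym}^+_d$. Then*

$$\liminf_{d\to\infty}\eta_d(\gamma)\ge\frac12\sup_{r>0}\frac{e^{-\gamma r^2}-e^{-r^2/16}}{1+e^{-r^2/16}}.$$

The bound in (b) is positive for every $\gamma<1/16$. As $\gamma\to0$, it tends to $1/2$, which is the error of the constant kernel $1/2$.

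*Proof.* For $\gamma\ge1/16$, the kernel $k_B$ works in (a), by (7). Conversely, fix $r$, take $\Delta=d$, and let $d\to\infty$. Lemma 4.2 and Theorem 6.1 give $e^{-\gamma r^2}\le e^{-r^2/16}$.

For (b), suppose that $k$ has error $\eta\le1$. Apply Lemma 4.2 to $k/(1+\eta)$, with $\varepsilon=\eta/(1+\eta)$ and $\Delta=d$. Theorem 6.1 gives

$$e^{-\gamma r^2}-2\eta\le(1+2\eta)e^{-r^2/16}+o(1).$$

Rearranging proves the claim. ∎

### 6.5 Comparison with Other Kernels

Table 1 compares these results with the kernels of [1].

The first two rows follow from the proof of Lemma 4.2, using Gaussians with $\gamma=1/(r\Delta)$. For the second row, we also use that the projection distance lies between $2/\pi$ times the arc length and the arc length.

For the third row, let $X=\operatorname{diag}(e^t,e^{-t})$, and let $Y$ be its conjugate by a rotation through $\vartheta=e^{-t/2}$. As $t\to\infty$,

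$$|\log X-\log Y|=2\sqrt2\,t\sin\vartheta\to0,\qquad\operatorname{tr}(X^{-1}Y)\ge2\cosh(2t)\sin^2\vartheta\to\infty.$$

Hence arbitrarily distant centers have arbitrarily close feature vectors. Appending an identity block covers every $d\ge2$.

| Space and distance | Kernel | Worst-case margin | Regime |
|---|---|---|---|
| Euclidean space | Gaussian | $\ge1/\sqrt2-o(1)$ | $\Delta/r\to\infty$ |
| Grassmann manifold, arc length | Projection Gaussian | $\ge1/\sqrt2-o(1)$ | $\Delta/r\to\infty$ |
| $\operatorname{Sym}^+_d$, affine-invariant | Log-Euclidean Gaussian | $0$ | $d\ge2$ |
| $\operatorname{Sym}^+_d$, affine-invariant | Bhattacharyya | $e^{-r^2/16}/\sqrt2+o(1)$ | $r$ fixed, $1\ll\Delta\ll d^{3/2}$ |
| $\operatorname{Sym}^+_d$, affine-invariant | Best normalized kernel | $e^{-r^2/16}/\sqrt2+o(1)$ | $r$ fixed, $1\ll\Delta\ll d^{3/2}$ |

**Table 1. Margins between geodesic balls** of radius $r$ with centers at least $\Delta$ apart.

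## 7 Consequences for Kernel-based Algorithms

In this section, $\mu$ is any number larger than $m_d(r,\Delta)$. Theorems 6.1 and 6.2 describe how small it can be taken.

### 7.1 Classification

For every normalized kernel, some two balls of radius $r$, with centers at least $\Delta$ apart, carry finitely supported distributions whose mean feature vectors are within $2\mu$. Give the two classes equal prior probability. Every decision function $\langle w,\phi(X)\rangle+b$ then has expected hinge loss at least $1-\mu\|w\|$.

A soft-margin SVM with $n$ examples and penalty $C$ satisfies $\|w\|^2\le2Cn$, by comparison with the zero function. An expected hinge loss of at most $1/2$ therefore requires $Cn\ge1/(8\mu^2)$. In the range of Theorem 6.1, with $r\to\infty$, this means

$$Cn\ge\exp\big((1-o(1))r^2/8\big).$$

This bound concerns margins and hinge loss. It does not bound the error of the sign alone.

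### 7.2 Multiple Kernel Learning

Fix normalized kernels $k_1,\dots,k_Q$, and apply Section 7.1 to their average. For the resulting distributions, each $k_j$ gives squared distance at most $4Q\mu^2$ between the mean feature vectors. Every convex combination of the $k_j$, even one chosen after seeing the data, therefore has margin at most $\sqrt Q\,\mu$. Guaranteeing a constant margin requires $\Omega(\mu^{-2})$ base kernels.

### 7.3 Tangent Space Classifiers

A tangent space chosen from the data, as in [18], escapes these bounds. Suppose that $\Delta\ge12r$. Take one example $X_\pm$ from each ball, and put $s=d_{AI}(X_+,X_-)\ge10r$.

The Riemannian logarithm at $X_+$ is $1$-Lipschitz and preserves distances from $X_+$ [19, Ch. 6]. It maps the two classes into Euclidean balls of radius $2r$, centered at $0$ and at a vector of length $s$. After the data are scaled into the unit ball, the margin is at least

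$$\frac{s-4r}{2(s+2r)}\ge\frac14.$$

Thus an embedding chosen from two labeled examples can be exponentially better than every embedding fixed in advance.

### 7.4 Hashing and Sketching

Let $\Delta>2r$. Suppose that a random hash collides with probability at least $p_1$ at distances up to $r$, and at most $p_2$ at distances from $\Delta-r$ onward. Its collision probability is a nonnegative normalized kernel, so Lemma 4.2 gives $p_1-p_2\le\sqrt2\,\mu$.

More generally, suppose that two parties holding $X$ and $Y$ distinguish these two cases with error at most $1/3$. They share randomness and exchange at most $s$ bits, including the answer.

For each random seed, the protocol partitions the inputs into at most $2^s$ rectangles. As in [10], the indicators of their sides give a factorization

$$2\Pr(\text{accept})-1=\langle\phi(X),\psi(Y)\rangle,\qquad\|\phi\|,\|\psi\|\le2^{s/2}.$$

The direction $\psi(C_+)-\psi(C_-)$ separates the two balls with normalized margin at least $2^{-s}/3$. In the range of Theorem 6.2, it follows that

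$$s\ge c\min(r^2,r\sqrt d)-2.$$

## 8 Conclusion

We have determined the best worst-case margin that a normalized positive definite kernel can give between distant geodesic balls of SPD matrices, in the high-dimensional range of Theorem 6.1. It is exponentially small in the squared radius, and the Bhattacharyya kernel attains it asymptotically. In this range, giving up affine invariance brings no asymptotic gain, while adapting the embedding to the data brings an exponential one. The exact exponent remains open when $r$ is comparable to $\sqrt d$, and when $\Delta$ is only a constant multiple of a large radius $r$.
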